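# Rigidity of Pointwise Submodularity for Nonlinear Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Buchheim, Kuhlmann, and Meyer showed that the state of a semilinear elliptic PDE with a non-decreasing convex nonlinearity is a pointwise submodular function of binary controls that switch non-negative sources. We ask which other equations have this property. We give a complete answer for smooth scalar second-order elliptic equations in dimension $d\ge2$, when submodularity is required of stable solutions for all subdomains, base loads, and Dirichlet data. A convex change of the unknown must turn the equation into $Av=h(x,v,f)$, where $A$ is linear, $f$ is the source, and $h_{vv},h_{vf},h_{ff}\le0$. In this class, unconstrained binary minimization of a linear cost plus state values from several load cases needs only polynomially many PDE solves. Outside the class, it is NP-hard. For conduction-convection-reaction equations with increasing absorption on one insulated domain, we find a critical dimension: submodularity still forces the normal form if $d\ge4$, but not if $d=2$ or $d=3$.

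## 1 Introduction

In optimal control problems with many binary decisions, the state at a given point is a set function, and every evaluation of this function costs a PDE solve. Exact methods therefore depend on structure that can be read off from the equation. Buchheim, Kuhlmann, and Meyer [2] found such a structure for $Ay+g(x,y)=\sum_iu_i\psi_i$, where $A$ is linear and elliptic and $g$ is non-decreasing and convex in $y$. The state is pointwise concave in $u$, and it is pointwise submodular if the form functions $\psi_i$ are non-negative. Submodularity is what allows their algorithm to handle upper bounds on the state and tracking-type objectives.

Mukherjee and Panda [11] recently proved corresponding results for a wider class of linear operators, including fractional Laplacians. Working with the opposite sign convention, they also showed that the curvature condition on $g$ is necessary within the semilinear class, by passing to large cubes, and they gave a counterexample for the fractional $p$-Laplacian.

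In both papers, the positive results assume a linear differential part. Many models do not have one. The conductivity may depend on the temperature, as in [3], the flux may be nonlinear in the gradient, or there may be nonlinear convection. For concavity this is no obstacle in itself, since the comparison principle yields it for every jointly convex operator. We ask whether submodularity extends in a similar way, and consider

$$
\left.\begin{aligned}
F(x,y,\nabla y,\nabla^2y)&=f_0+\sum_{i=1}^nu_i\psi_i&&\text{in }D\\
y&=y_D&&\text{on }\partial D
\end{aligned}\right\}\tag{P}
$$

for an arbitrary smooth elliptic operator $F$. The precise assumptions are given in Section 2.

### 1.1 Contribution

We determine all smooth elliptic $F$ in dimension $d\ge2$ whose stable solutions are pointwise submodular for all domains and data in (P); see Theorem 1. These are exactly the operators for which a substitution $v=K(x,y)$ with $K_y>0$ turns the equation $F=f$ into $Av=h(x,v,f)$, with $A$ linear and

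$$K_{yy}\ge0,\qquad h_{vv}\le0,\qquad h_{vf}\le0,\qquad h_{ff}\le0.\tag{1}$$

Up to a change of the unknown, the linear differential part assumed in [2,11] is thus a consequence of submodularity. We derive from this a description of all submodular heat conduction laws and a complexity dichotomy for problems with several load cases.

The Dirichlet boundary is essential for this rigidity. For conduction-convection-reaction equations with increasing absorption on an insulated domain, Theorem 2 shows that rigidity persists exactly when $d\ge4$. In dimensions two and three, we obtain submodular equations with nonlinear convection.

Second-order linearization [10,13] and concentration at a boundary point [7] are techniques from inverse problems, where the linearized response is known exactly. Here we only know its sign on non-negative sources. We extract algebraic identities from this sign by moving two sources and the observation point to the boundary, where their interaction can be computed in closed form.

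### 1.2 Outline

Section 2 fixes the setting. Section 3 relates submodularity to a trilinear form and proves that (1) is sufficient. We transfer this form to a half-space in Section 4 and analyze it there in Section 5. The classification follows in Section 6 and its consequences in Section 7. Section 8 treats insulated boundaries.

## 2 Standing Assumptions and Known Results

Throughout, $d\ge2$, smooth means $C^\infty$, and $C$ denotes positive constants that may change from line to line. Let $\Omega\subseteq\mathbb R^d$ be a domain, $I$ an open interval, and $\mathbb S^d$ the space of symmetric matrices. We assume that $F=F(x,y,p,M)$ is smooth on $\Omega\times I\times\mathbb R^d\times\mathbb S^d$ and that $-F_M$ is positive definite. We call $(x,y,p,M)$ a *jet* and write $F[y]=F(x,y,\nabla y,\nabla^2y)$.

A *test domain* is a smooth bounded domain $D$ with $\bar D\subset\Omega$. Its inner unit normal is denoted by $\nu$. A *state* is a smooth function $y:\bar D\to I$. Given a state, we set

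$$Lw=\partial_tF[y+tw]\big|_{t=0},\qquad Q(w_1,w_2)=\partial_s\partial_tF[y+sw_1+tw_2]\big|_{s=t=0}.$$

The state is *stable* if some $e\in C^2(\bar D)$ satisfies $e>0$ and $Le>0$ on $\bar D$. Equivalently, the principal Dirichlet eigenvalue of $L$ is positive [1]. Stability is an open condition, and it holds for all states if $F_y\ge0$. Moreover, any fixed state is stable on balls $B_r(z)$ of small radius, as $e=2r^2-|x-z|^2$ shows.

We use standard linear theory [5]. For a stable state, the Dirichlet problems for $L$ and its formal adjoint $L^*$ are uniquely solvable, preserve non-negativity, and satisfy $W^{2,q}$-estimates. By *local estimates* we mean the interior and boundary bounds for the derivatives of a solution in terms of its data and its $L^1$-norm on a larger neighborhood.

A function $s$ on $\{0,1\}^n$ is submodular if $s(u)+s(u')\ge s(u\wedge u')+s(u\vee u')$ for all $u,u'$. This holds whenever $s$ has a $C^2$-extension to $[0,1]^n$ with non-positive mixed second derivatives.

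**Definition 1** Let $f_0$, $y_D$, and $\psi_1,\dots,\psi_n\ge0$ be smooth. A *solution operator* for these data is a map $S\in C^2([0,1]^n;C^2(\bar D))$ such that each $S(u)$ is a stable state solving (P). We call $F$ *submodular on $D$* if $u\mapsto S(u)(x)$ is submodular on $\{0,1\}^n$ for all $n$, all data, all solution operators, and all $x\in D$.

This definition does not require (P) to be solvable for all data.

## 3 The second variation

Fix a stable state on a test domain $D$. A *form* is an expression

$$P(w_1,w_2)=\sum_{|\alpha|,|\alpha'|\le2}P_{\alpha\alpha'}(x)\,\partial^\alpha w_1\,\partial^{\alpha'}w_2$$

with smooth coefficients. It has *order at most $k$* if only terms with $|\alpha|+|\alpha'|\le k$ occur. The terms with $|\alpha|+|\alpha'|=k$ are then its *principal part*. In particular, $Q$ has order at most four.

A *test triple* $w=(w_0,w_1,w_2)$ consists of smooth functions on $\bar D$ with non-negative traces $\varphi_j$, whose *sources*

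$$\psi_0=L^*w_0,\qquad\psi_1=Lw_1,\qquad\psi_2=Lw_2$$

are non-negative and compactly supported in $D$. The triple is called

- *interior* if all traces vanish,
- *source-free* if all sources vanish,
- *separated* if the sets $Z_j=\operatorname{supp}\psi_j\cup\operatorname{supp}\varphi_j$ are pairwise disjoint.

We write $\Lambda_P(w)=\int_Dw_0\,P(w_1,w_2)\,\mathrm dx$.

**Lemma 1** *If $F$ is submodular on $D$, then $\Lambda_Q\ge0$ on interior triples.*

*Proof* Take $f_0=F[y]$, $y_D=y|_{\partial D}$, and the form functions $t\psi_1,t\psi_2$. For small $t>0$, the implicit function theorem in $C^{2,1/2}(\bar D)$ and elliptic regularity provide a solution operator $S$. As $t\to0$, the non-positive functions

$$t^{-2}\big(S(1,1)-S(1,0)-S(0,1)+S(0,0)\big)$$

converge to the solution $z$ of $Lz=-Q(w_1,w_2)$ with zero trace. Hence $\Lambda_Q(w)=-\int_D\psi_0z\ge0$. □

We next consider operators of the form

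$$F[y]=\Phi\big(x,v,-a(x):\nabla^2v+b(x,v)\cdot\nabla v\big),\qquad v=K(x,y(x)),\tag{2}$$

where all functions are smooth, $a$ is positive definite, $K_y>0$, and $\Phi$ has a positive derivative in its last argument. We denote the inverse of $\Phi(x,v,\cdot)$ by $f\mapsto h(x,v,f)$.

**Definition 2** A representation (2) is a *Kirchhoff representation* if $b$ does not depend on $v$.

In this case $F[y]=f$ is equivalent to $Av=h(x,v,f)$, with the linear operator $A=-a:\nabla^2+b\cdot\nabla$. The name refers to Kirchhoff's classical substitution for temperature-dependent conductivities.

For a general representation (2), let $E[v]$ denote the last argument of $\Phi$, so that $E[v]=h(x,v,F[y])$ for all states. One differentiation gives $(E'-h_v)(K_yw)=h_fLw$. Differentiating again, with $\lambda=K_{yy}/K_y$ and $v_j=K_yw_j$, we obtain

$$
\begin{aligned}
Q(w_1,w_2)=L(\lambda w_1w_2)+\frac1{h_f}\Big(&b_v\cdot\nabla(v_1v_2)+(b_{vv}\cdot\nabla v-h_{vv})\,v_1v_2\\
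&-h_{vf}\,(v_1Lw_2+v_2Lw_1)-h_{ff}\,Lw_1Lw_2\Big).
\end{aligned}\tag{3}
$$

The following result extends the maximum principle argument of [2].

**Proposition 1** *If $F$ has a Kirchhoff representation satisfying (1), then $F$ is submodular on every test domain.*

*Proof* Let $S$ be a solution operator and linearize at $S(u)$. The functions $w_i=\partial_{u_i}S$ have zero trace and satisfy $Lw_i=\psi_i\ge0$, so they are non-negative. Moreover, $L\,\partial_{u_i}\partial_{u_j}S=-Q(w_i,w_j)$. By (1) and (3),

$$L\big(\partial_{u_i}\partial_{u_j}S+\lambda w_iw_j\big)\le0.$$

The function in parentheses has zero trace. Thus $\partial_{u_i}\partial_{u_j}S\le-\lambda w_iw_j\le0$. □

## 4 Localization at the boundary

The controls in (P) act only inside $D$. For forms of low order, they can imitate boundary controls.

**Lemma 2** *Let $P$ have order at most two. If $\Lambda_P\ge0$ on separated interior triples, then $\Lambda_P\ge0$ on all separated triples.*

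*Proof* Let $w$ be separated and let $\rho$ be the distance to $\partial D$. Choose $0\le\eta\in C_c^\infty(0,1)$ with $\int t\eta(t)\,\mathrm dt=1$. Extend $\tilde\varphi_j=-(\nu\cdot F_M\nu)\varphi_j$ constantly along normals, and let $w^\varepsilon$ be the interior triple with sources

$$\psi_j^\varepsilon=\psi_j+\varepsilon^{-2}\eta(\rho/\varepsilon)\,\tilde\varphi_j.$$

It is separated for small $\varepsilon$.

For smooth $\zeta$, solve $L^*z=\zeta$ with zero trace. Then $\|z\|_{C^1}\le C\|\zeta\|_\infty$ and

$$\int_Dw_1^\varepsilon\zeta=\int_D\psi_1^\varepsilon z\;\longrightarrow\;\int_D\psi_1z+\int_{\partial D}\tilde\varphi_1\,\partial_\nu z=\int_Dw_1\zeta,$$

where the last equality is Green's formula. Since $\int\rho\,\psi_1^\varepsilon$ is bounded, $w_1^\varepsilon$ is also bounded in $L^1(D)$. The same holds for the other two components. By local estimates, $w_j^\varepsilon\to w_j$ with all derivatives on compact subsets of $\bar D\setminus Z_j$.

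Choose a smooth partition of unity $\chi_0+\chi_1+\chi_2=1$ on $\bar D$ such that $\operatorname{supp}\chi_j$ misses $Z_i$ for $i\ne j$. In $\int\chi_jw_0P(w_1,w_2)$, integrate by parts to remove all derivatives from $w_j$. Each boundary term contains at most one derivative of the three functions. Hence one of the two components other than $w_j$ occurs undifferentiated, and the term vanishes.

The integral thus becomes $\int w_jR_j$, where $R_j$ is a bilinear differential expression in the other two components, supported in $\operatorname{supp}\chi_j$. The same formula holds for $w^\varepsilon$, and $R_j^\varepsilon\to R_j$ uniformly. Therefore $\Lambda_P(w^\varepsilon)\to\Lambda_P(w)$. □

Let $H=\{\xi:\xi\cdot\nu>0\}$ be a half-space. A *model triple* $W$ consists of smooth functions on $\bar H$ that vanish at infinity, with non-negative sources $\psi_j=-\Delta W_j\in C_c^\infty(H)$ and non-negative traces $\varphi_j\in C_c^\infty(\partial H)$. We use the same terminology and notation as for test triples. The explicit Green and Poisson kernels give

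$$|\nabla^mW_j(\xi)|\le C(1+|\xi|)^{1-d-m}.\tag{4}$$

**Lemma 3** *Suppose that $0\in\partial D$, that $H$ is the tangent half-space of $D$ at $0$, and that the second-order part of $L$ at $0$ is $-\Delta$. For every model triple $W$ and all small $r>0$, there is a test triple $w^r$ with sources $r^{-2}\psi_j(\cdot/r)$, which is interior or separated whenever $W$ is, such that*

$$r^{k-d}\Lambda_P(w^r)\to\Lambda_{P^0}(W)\qquad\text{as }r\to0.$$

*Here $P$ is any form of order at most $k$, and $P^0$ is its principal part with coefficients frozen at $0$.*

*Proof* Extend $\varphi_j$ to $0\le\hat\varphi_j\in C_c^\infty(\mathbb R^d)$. We extend zero traces by zero and preserve any disjointness of supports. Let $w_j^r$ have the stated source and the trace $\hat\varphi_j(\cdot/r)$. Then $\tilde w=w_j^r-\hat\varphi_j(\cdot/r)$ has zero trace, and its source is bounded by $Cr^{-2}$ and supported in $B_{Cr}(0)$.

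Set $q'=d-\frac14$ and let $q$ be the conjugate exponent. Then $d/2<q'<d$ and $q<3$. The solution $z$ of the dual Dirichlet problem with source $\zeta\in L^{q'}(D)$ lies in $W^{2,q'}(D)\subset C^{0,2-d/q'}(\bar D)$ and vanishes at $0$. Hence

$$\Big|\int_D\tilde w\,\zeta\Big|\le Cr^{d-2}\,r^{2-d/q'}\|\zeta\|_{q'}=Cr^{d/q}\|\zeta\|_{q'}.$$

It follows that $W_j^r=w_j^r(r\,\cdot)$ is bounded in $L^q(D/r)$. Rescaled local estimates, on balls around $\xi$ whose radius is a small multiple of $1+|\xi|$, give

$$|\nabla^mW_j^r(\xi)|\le C_m(1+|\xi|)^{-d/q-m}\qquad\text{in }D/r,$$

uniformly in $r$. Every subsequential limit therefore vanishes at infinity and has the source and trace of $W_j$, so it equals $W_j$. Since $3d/q>d$, the claim follows by substituting $x=r\xi$ and using dominated convergence. □

## 5 Positive forms on half-spaces

Let $\mathcal P_s(x,t)=\pi^{-1}t/((x-s)^2+t^2)$ be the Poisson kernel of the upper half-plane. The following identity describes the interaction of three boundary points.

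**Lemma 4** *For distinct $s_0,s_1,s_2\in\mathbb R$,*

$$\int_0^\infty\!\!\int_{\mathbb R}\mathcal P_{s_0}\mathcal P_{s_1}\mathcal P_{s_2}\,\mathrm dx\,\mathrm dt=\frac1{4\pi\ell},\qquad\ell=\max_js_j-\min_js_j.$$

*Proof* By Fourier transformation, the inner integral equals

$$\frac1{4\pi^2}\int_{k_0+k_1+k_2=0}\exp\Big(-\sum_j(\mathrm ik_js_j+t|k_j|)\Big)\,\mathrm dk_1\,\mathrm dk_2.$$

The signs of the $k_j$ divide this plane into three pairs of opposite sectors. The integral over the sector $k_1,k_2>0$ is

$$\big(2t+\mathrm i(s_1-s_0)\big)^{-1}\big(2t+\mathrm i(s_2-s_0)\big)^{-1},$$

and the opposite sector gives the same expression at $-t$. This pair thus contributes the integral of the expression over $t\in\mathbb R$. By the residue theorem, it equals $\pi/|s_1-s_2|$ if $s_0$ lies between $s_1$ and $s_2$, and zero otherwise. The other two pairs are obtained by permuting indices. □

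**Proposition 2** *In each of the following cases, let $P$ have constant coefficients, and suppose that $\Lambda_P\ge0$ on the indicated model triples of every half-space.*

*(i) Interior triples, and $P=\mathcal B(\nabla^2W_1,\nabla^2W_2)$ with a symmetric bilinear form $\mathcal B$ on $\mathbb S^d$. Then $P=\gamma\,\Delta W_1\Delta W_2$ with $\gamma\ge0$.*

*(ii) Interior triples with $\psi_1\psi_2=0$, and $P=B(\nabla W_1):\nabla^2W_2+B(\nabla W_2):\nabla^2W_1$ with a linear map $B:\mathbb R^d\to\mathbb S^d$. Then $P=0$.*

*(iii) Separated triples, and $P=B_1:(W_1\nabla^2W_2+W_2\nabla^2W_1)+\nabla W_1\cdot B_2\nabla W_2$ with $B_1,B_2\in\mathbb S^d$. Then*

$$P=-\alpha_1\Delta(W_1W_2)-\alpha_2(W_1\Delta W_2+W_2\Delta W_1)\qquad\text{with }\alpha_1,\alpha_2\ge0.$$

*(iv) Separated source-free triples, and $P=b\cdot\nabla(W_1W_2)$. Then $b=0$.*

*Proof* (i) Replace $W_1$ by $R^2W_1(\cdot/R)$ and let $R\to\infty$. By (4) and dominated convergence,

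$$\int_HW_0\,\mathcal B\big(\nabla^2W_1(0),\nabla^2W_2\big)\ge0.$$

Since $W_1$ has zero trace and is harmonic near $0$, we have $\nabla^2W_1(0)=e\otimes\nu+\nu\otimes e$, where $e$ is the tangential gradient of $\partial_\nu W_1$ at $0$. If $W_1\ne0$, then $\partial_\nu W_1$ is positive on $\partial H$ and decays, so it is not constant. Tangential translations, orthogonal maps fixing $\nu$, and positive multiples therefore produce every non-zero $e\perp\nu$.

As both $e$ and $-e$ occur, the integral vanishes. By linearity, it also vanishes for signed sources $\psi_0,\psi_2$, and thus for all $W_0,W_2\in C_c^\infty(H)$. Hence $\mathcal B(e\otimes\nu+\nu\otimes e,\cdot)=0$ whenever $e\perp\nu$. These matrices span the trace-free matrices, so $P=\gamma\Delta W_1\Delta W_2$. Choosing $\psi_1=\psi_2$ gives $\gamma\ge0$.

(ii) Replace $W_1\neq0$ by $RW_1(\cdot/R)$. For large $R$, its source is supported away from that of $W_2$. Its gradient is bounded and tends to a positive multiple of $\nu$, and its Hessian is $O(1/R)$. Hence

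$$\int_HW_0\,B(\nu):\nabla^2W_2\ge0.$$

Applying this to $-H$ and substituting $\xi\mapsto-\xi$ gives the opposite inequality. As in (i), we conclude that $B(\nu)=0$ for all $\nu$.

For (iii) and (iv), we first reduce to two dimensions. Fix orthonormal vectors $e,\nu$ and write $\xi=xe+t\nu+\xi'$ with $\xi'\perp e,\nu$. Let $\bar W_j(x,t)$ be the Poisson extensions of non-negative functions $\varphi_j\in C_c^\infty(\mathbb R)$ with disjoint supports. We claim that

$$\int_0^\infty\!\!\int_{\mathbb R}\bar W_0\,P(\bar W_1,\bar W_2)\,\mathrm dx\,\mathrm dt\ge0.\tag{5}$$

For $d=2$ this is the hypothesis. For $d\ge3$, take $0\le\chi\in C_c^\infty(\mathbb R^{d-2})$ with integral one, and let $W$ be the source-free triple with traces $\varphi_j(x)\chi(\xi')$. Then $\int W_j\,\mathrm d\xi'=\bar W_j$. Convolving with $\chi(\cdot/R)$ in $\xi'$ gives a separated source-free triple $W^R$.

In $R^{2-d}\Lambda_P(W^R)$, the derivatives of the three functions $W_j(x,t,\xi_j')$ are integrated against the weight

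$$R^{2-d}\int\prod_{j=0}^2\chi\big((\xi'-\xi_j')/R\big)\,\mathrm d\xi'.$$

This weight is bounded and tends to $\int\chi^3$. By (4), we have $\int|\nabla^mW_j|\,\mathrm d\xi'\le C(1+|x|+t)^{-1}$, and the cube of this bound is integrable over the half-plane. Dominated convergence gives (5).

(iii) Averaging (5) with its image under $x\mapsto-x$ removes the terms with exactly one $x$-derivative. Multiples of the identity in $B_1$ and $B_2$ contribute nothing. Indeed, $\Delta\bar W_j=0$, and

$$2\int\bar W_0\nabla\bar W_1\cdot\nabla\bar W_2=\int\bar W_0\,\Delta(\bar W_1\bar W_2)=0$$

by Green's formula, because at each boundary point at least two traces vanish. Setting $\delta_i=e\cdot B_ie-\nu\cdot B_i\nu$, we are left with

$$\int\bar W_0\Big(\delta_1\big(\bar W_1\partial_x^2\bar W_2+\bar W_2\partial_x^2\bar W_1\big)+\delta_2\,\partial_x\bar W_1\,\partial_x\bar W_2\Big)\ge0.$$

Since $\partial_x$ commutes with Poisson extension, we can apply Lemma 4 and integrate by parts in the $s_j$. Concentrating the $\varphi_j$ at distinct points yields

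$$\big(\delta_1(\partial_{s_1}^2+\partial_{s_2}^2)+\delta_2\,\partial_{s_1}\partial_{s_2}\big)\,\ell^{-1}\ge0.$$

For $s_0<s_2<s_1$, this says $\delta_1\ge0$. For $s_1<s_0<s_2$, it says $2\delta_1-\delta_2\ge0$. Exchanging $e$ and $\nu$ reverses the signs of both $\delta_i$, so $\delta_1=\delta_2=0$ for every orthonormal pair.

Thus $B_1$ and $B_2$ are multiples of the identity, and $P$ has the stated form with real $\alpha_1,\alpha_2$. On separated triples, Green's formula now gives

$$\Lambda_P(W)=\alpha_1\int_H\psi_0W_1W_2+\alpha_2\int_HW_0(W_1\psi_2+W_2\psi_1).$$

Give one component a non-zero source, and give the other two non-zero traces and no sources. This shows $\alpha_1\ge0$ and $\alpha_2\ge0$.

(iv) If $b\ne0$, take $e=b/|b|$ and any $\nu\perp e$. As in (iii), we obtain $-(\partial_{s_1}+\partial_{s_2})\ell^{-1}\ge0$ from (5). This fails for $s_1<s_2<s_0$. □

*Remark 1* The analogous test in the whole space would not suffice for (iii). For Newton potentials of three points in $\mathbb R^3$ with mutual distances $r_{ij}$, Green's formula gives

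$$2\int_{\mathbb R^3}W_0\nabla W_1\cdot\nabla W_2=\frac{r_{01}+r_{02}-r_{12}}{(4\pi)^3\,r_{01}r_{02}r_{12}}.$$

This is non-negative by the triangle inequality, although the form $2\nabla W_1\cdot\nabla W_2$ has $\alpha_1=-1$.

## 6 Classification

**Theorem 1** *Under our standing assumptions, the following statements are equivalent.*

*(a) $F$ is submodular on every test domain.*

*(b) $F$ is submodular on every ball whose closure lies in $\Omega$.*

*(c) $F$ has a Kirchhoff representation satisfying (1).*

*If they hold, then every representation (2) of $F$ is a Kirchhoff representation and satisfies (1).*

*If $\Omega=\mathbb R^d$, $F$ does not depend on $x$, and $D$ is a test domain on which all states are stable, then (a)–(c) are also equivalent to*

*(d) $F$ is submodular on $D$.*

*Proof* By Proposition 1, (c) implies (a), which implies (b) and (d). Now assume (b) or (d).

Fix a jet at a point $x_0$ and a unit vector $\nu$. There is a test domain on which $F$ is submodular, with boundary point $x_0$ and inner normal $\nu$, that carries a stable state with this jet. Under (b), take a quadratic polynomial on a small ball. Under (d), take a translate of $D$ and cut off the polynomial to a constant away from $x_0$.

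After an affine change of coordinates depending only on the jet, Lemma 3 applies. Consider a form whose coefficients are functions of the jet of the state. If it is non-negative on one of the four classes of triples in Proposition 2, for all these domains and states, then its principal part at any jet is non-negative on the same class in every half-space. We use this four times.

*Step 1: order four.* By Lemma 1 and Proposition 2(i),

$$F_{MM}=\gamma\,F_M\otimes F_M$$

at every jet. The function $\gamma\ge0$ is smooth because $F_M\ne0$.

*Step 2: order three.* The form $P=Q-\gamma\,Lw_1Lw_2$ has order at most three, and $\Lambda_P\ge0$ on interior triples with $\psi_1\psi_2=0$. By Proposition 2(ii), we have $F_{Mp_i}=\gamma F_{p_i}F_M$ for all $i$. In particular, $P$ has order at most two.

Let $\mathrm d$ be the differential in $(p,M)$ for fixed $(x,y)$, and set $\mu=-\operatorname{tr}F_M>0$. We have shown that $\mathrm dF_M=\gamma F_M\,\mathrm dF$, and hence $\mathrm d\mu=\gamma\mu\,\mathrm dF$. It follows that $a=-F_M/\mu$ depends only on $(x,y)$ and that $\mu^{-1}\mathrm dF$ is closed. Therefore $\mathrm dF=\mu\,\mathrm d\sigma$, where

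$$\sigma=-a(x,y):M+N(x,y,p)$$

for a smooth function $N$ with $N(x,y,0)=0$. The level sets of $\sigma$ in $(p,M)$ are connected, and $\operatorname{tr}a=1$. Thus $F=\Psi(x,y,\sigma)$ with $\Psi(x,y,s)=F(x,y,0,-s\,\mathrm{Id})$, and $\Psi_s>0$.

*Step 3: order two.* By Lemma 2, $\Lambda_P\ge0$ on all separated triples. The chain rule gives $\gamma=\Psi_{ss}/\Psi_s^2$. It also shows that the principal part of $P$ has the matrices

$$B_1=F_{yM}-\gamma F_yF_M\in-\mu a_y+\mathbb Ra,\qquad B_2=F_{pp}-\gamma F_p\otimes F_p=\mu N_{pp}.$$

By Proposition 2(iii), both are multiples of $a$. Since $\operatorname{tr}a_y=0$, we obtain $a_y=0$. Moreover, $N_{pp}=-2\lambda a$ for a smooth scalar function $\lambda$.

The symmetry of the third derivatives of $N$ gives $\lambda_{p_k}a_{ij}=\lambda_{p_i}a_{kj}$. Contracting with $(a^{-1})_{ij}$ yields $(d-1)\lambda_{p_k}=0$. Hence $N$ is the sum of $-\lambda(x,y)\,p\cdot a(x)p$ and a term linear in $p$.

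Choose a smooth $K$ with $K_y>0$ and $K_{yy}=\lambda K_y$, and set $v=K(x,y(x))$. Then $K_y\sigma$ differs from $-a:\nabla^2v$ by an affine function of $\nabla v$, with coefficients depending on $(x,v)$. Thus $F$ has a representation (2).

*Step 4: lower orders and signs.* Consider any representation (2). Comparing the terms of order four in (3) gives $\gamma=-h_{ff}/h_f$, so $h_{ff}\le0$. In the normalized coordinates, the principal part of $P$ is

$$-\frac{K_{yy}}{K_y}\,\Delta(W_1W_2)+\frac{K_yh_{vf}}{h_f}\,(W_1\Delta W_2+W_2\Delta W_1).$$

Proposition 2(iii) yields $K_{yy}\ge0$ and $h_{vf}\le0$.

On separated source-free triples, $\int w_0L(\lambda w_1w_2)=0$ by Green's formula. By (3), the inequality $\Lambda_P\ge0$ then becomes

$$\int_D\frac{w_0}{h_f}\Big(b_v\cdot\nabla(v_1v_2)+(b_{vv}\cdot\nabla v-h_{vv})\,v_1v_2\Big)\ge0.$$

This form has order at most one, so Proposition 2(iv) gives $b_v=0$ everywhere. The remaining form has order zero, and Lemma 3 gives $-h_{vv}\int_HW_0W_1W_2\ge0$. Hence $h_{vv}\le0$. This proves (c) and the statement about all representations. □

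*Example 1* For convex $g$, the heat exchanger model $-\Delta y+g(y)=(y_e-y)f$ is submodular on the range $I=(-\infty,y_e)$, since $h_{vv}=-g''$, $h_{vf}=-1$, and $h_{ff}=0$. The following operators are not submodular on any test domain.

- For $-\Delta y+|\nabla y|^2$, we have $K=-e^{-y}$ and $K_{yy}<0$. This operator is convex, so its solution operators are nevertheless concave.
- For $-\Delta y-|\nabla y|^2$, we have $K=e^y$ and $h=vf$, so $h_{vf}>0$.
- The Burgers operator $-\Delta y+y\,\partial_1y$ has a representation (2) with $b_v\ne0$. All its states are stable because $L^*$ has no zero-order term.

## 7 Consequences

### 7.1 Heat conduction

**Corollary 1** *Let $F[y]=-\operatorname{div}j(x,y,\nabla y)+g(x,y)$, where $j$ and $g$ are smooth, $j(x,y,0)=0$, and $j_p$ is symmetric and positive definite. Then $F$ is submodular on every test domain if and only if*

$$j(x,y,p)=k(y)\,\Sigma(x)\,p,$$

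*where $k$ is positive and non-decreasing and $g_y(x,y)/k(y)$ is non-decreasing in $y$.*

*Proof* Suppose that $F$ is submodular on every test domain, and take a Kirchhoff representation. Since $F$ is affine in $M$, we have $F[y]=\mu(x,v)Av+\tilde g(x,v)$. Comparing the coefficients of $M$ gives $j=\kappa\,ap$ with $\kappa=\mu K_y$. The terms quadratic in $p$ give $\kappa_y=\mu K_{yy}$, so $\mu_v=0$.

We absorb $\mu$ into $A$, so that $\kappa=K_y$. The terms linear in $p$ then give

$$a\nabla_x\kappa=\kappa\,(b+\operatorname{div}a).$$

Thus $\nabla_x\log\kappa$ does not depend on $y$. As $\Omega$ is connected, $j=k(y)\Sigma(x)p$ with $k>0$.

For any such flux, a primitive $K$ of $k$ defines a Kirchhoff representation with $A=-\operatorname{div}(\Sigma\nabla\,\cdot)$ and $h=f-g(x,K^{-1}(v))$. For this representation, (1) is equivalent to the two monotonicity conditions. Both directions now follow from Theorem 1. □

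The flux must therefore obey Fourier's law, with the same relative temperature dependence at all points and in all directions.

### 7.2 Complexity

Consider finitely many load cases that share the same switches. Each consists of a solution operator $S_l$ for $F$ and an observation point $x_l$. Given a rational vector $c$, the task is

$$\min_{u\in\{0,1\}^n}\ c^\top u+\sum_lS_l(u)(x_l).\tag{6}$$

**Corollary 2** *If $F$ satisfies the conditions of Theorem 1, then (6) can be solved with polynomially many exact evaluations of the objective and arithmetic operations. Otherwise, (6) is NP-hard, even if all load cases are copies of one fixed load case on a ball, each connected to two of the switches.*

*Proof* In the first case the objective is submodular, so [12] applies.

In the second case, Theorem 1 provides a solution operator on a ball and a point at which submodularity fails. It then fails on a two-dimensional face of the cube. Absorbing the other controls into $f_0$ gives a load case with two switches, whose values $s$ satisfy

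$$s(u_1,u_2)+s(u_2,u_1)=\theta_0+\theta_1(u_1+u_2)+\delta u_1u_2$$

on $\{0,1\}^2$, with $\delta>0$.

We now use the standard reduction from the independent set problem, as in [8]. This problem is NP-hard on cubic graphs [4, GT20]. Use one switch per vertex and two copies of the load case per edge. Set all $c_i$ equal to a fixed rational number $\bar c$ such that $\tau=-\bar c-3\theta_1$ lies in $(0,\delta)$. Up to a constant, the objective is

$$-\tau\sum_iu_i+\delta\sum_{\text{edges }ij}u_iu_j.$$

Its minimizers are exactly the maximum independent sets. □

## 8 Insulated boundaries

We finally fix one smooth bounded domain $D$ and consider

$$
\left.\begin{aligned}
F[y]:=-\operatorname{div}\big(\kappa(x,y)\nabla y-\beta(x,y)\big)+g(x,y)&=f_0+\sum_{i=1}^nu_i\psi_i&&\text{in }D\\
\big(\kappa(x,y)\nabla y-\beta(x,y)\big)\cdot\nu&=0&&\text{on }\partial D.
\end{aligned}\right\}\tag{N}
$$

The coefficients are smooth on $\bar D\times I$, the matrix $\kappa$ is symmetric and positive definite, and $g_y>0$. We define solution operators and submodularity of (N) as in Definition 1, without the stability requirement.

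For $d=2,3$, we need bounds for the Neumann Green function $G$ of $1-\Delta$ on $D$. Set $\Gamma_z(x)=|x-z|^{-1}$ for $d=3$ and $\Gamma_z(x)=\log(2\operatorname{diam}D/|x-z|)$ for $d=2$. Then

$$C^{-1}\Gamma_z(x)\le G(x,z)\le C\,\Gamma_z(x),\qquad|\nabla_zG(x,z)|\le C|x-z|^{1-d}.\tag{7}$$

The two-sided bound follows by integrating the Gaussian bounds for the Neumann heat kernel [6]. The gradient bound is a special case of [9].

**Theorem 2** *(a) Let $d\ge4$. If (N) is submodular, then $F$ has a Kirchhoff representation on $D$ satisfying (1).*

*(b) Let $d\in\{2,3\}$ and let $I$ be bounded. There is $\varepsilon=\varepsilon(D,I)>0$ such that (N) is submodular whenever $\kappa=k(x,y)\,\mathrm{Id}$ and $(k,\beta,g)$ has distance at most $\varepsilon$ from $(e^y,0,e^y)$ in the $C^2$-norm. In particular, the conclusion of (a) fails in these dimensions.*

*Proof* (a) Choose a symmetric matrix function $\mathcal K$ with $\mathcal K_y=\kappa$, and set $\mathcal M=\operatorname{div}_x\mathcal K+\beta$ and $m=\mathcal M_y$. A solution with right-hand side $f$ satisfies

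$$\int_D\big(-\mathcal K:\nabla^2w_0-\mathcal M\cdot\nabla w_0+g\,w_0\big)-\int_{\partial D}\nu\cdot\mathcal K\nabla w_0=\int_Dfw_0\tag{8}$$

for all smooth $w_0$. No derivative of $y$ occurs in (8). The adjoint of the linearized problem is therefore

$$L^*w_0=-\kappa:\nabla^2w_0-m\cdot\nabla w_0+g_yw_0=\psi_0,\qquad\nu\cdot\kappa\nabla w_0=0\ \text{ on }\partial D.$$

Since $g_y>0$, this problem is uniquely solvable and preserves non-negativity. By duality, the same holds for the linearized problem.

Fix $z\in D$ and a state satisfying the boundary condition. Its value at $z$ can be any element of $I$: prescribe a constant trace and the required normal derivative, cut off near $\partial D$, and modify the result near $z$. Define

$$L'=-\kappa_y:\nabla^2-m_y\cdot\nabla+g_{yy}.$$

Differentiating (8) twice and arguing as in Lemma 1, we find

$$\int_D(L'w_0)\,w_1w_2-\int_{\partial D}(\nu\cdot\kappa_y\nabla w_0)\,w_1w_2\ge0\tag{9}$$

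for all adjoint solutions $w_0$ and linearized solutions $w_1,w_2$ with smooth non-negative sources.

Let $w_1=w_2=w^r$ have a source of mass one supported in $B_r(z)$. Since $w^r\ge0$ and $\int g_yw^r=1$, local estimates bound $w^r$ on compact subsets of $\bar D\setminus\{z\}$. On the other hand, $\|w^r\|_2\to\infty$ as $r\to0$. Otherwise a weak limit $w\in L^2$ would satisfy $Lw=\delta_z$, whereas $\delta_z\notin H^{-2}_{\rm loc}$ for $d\ge4$. Dividing (9) by $\|w^r\|_2^2$ thus gives

$$L'w_0(z)\ge0\qquad\text{whenever }\psi_0\ge0.\tag{10}$$

Choose affine coordinates with $z=0$ and $\kappa=\mathrm{Id}$ at this point. Take $\psi_0=r^{-2}\psi(\cdot/r)$ with $0\le\psi\in C_c^\infty(\mathbb R^d)$. The $H^1$-estimate and Sobolev's inequality give the scale-invariant bound

$$\|w_0\|_{2d/(d-2)}\le C\|\psi_0\|_{2d/(d+2)}.$$

By local estimates, $w_0(r\,\cdot)$ converges locally with all derivatives to the Newton potential of $\psi$.

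Choose $\lambda$ such that $B=\kappa_y-\lambda\kappa$ is trace-free at $z$. If $\psi$ vanishes near $0$, then (10) also holds for $L'-\lambda L^*$. Let $r\to0$, and then concentrate $\psi$ at a unit vector $e$. The leading term gives $e\cdot Be\le0$ for all $e$, so $B=0$. The next term gives $(m_y-\lambda m)\cdot e\le0$ for all $e$, so $m_y=\lambda m$. The remaining term gives $g_{yy}\ge\lambda g_y$. Finally, choosing $\psi(0)>0$ in (10) and letting $r\to0$ gives $\lambda\ge0$.

These relations hold on all of $D\times I$, with a smooth function $\lambda$. Choose $K$ with $K_y>0$ and $K_{yy}=\lambda K_y$. Then $\mathcal K$ and $\mathcal M$ are affine in $v=K(x,y)$, and $g$ is convex in $v$. The claim follows from

$$F[y]=-\sum_{i,j}\partial_i\partial_j\big(\mathcal K_{ij}(x,y)\big)+\operatorname{div}\big(\mathcal M(x,y)\big)+g(x,y).$$

(b) Define $Jw(x)=\int_D|x-z|^{1-d}w(z)\,\mathrm dz$. The function $J(\Gamma_z^2)$ is uniformly bounded for $d=2$ and at most $C\Gamma_z$ for $d=3$. As $\Gamma_z$ is bounded below, $J(\Gamma_z^2)\le C\Gamma_z^2$ in both cases. The Cauchy–Schwarz inequality gives $J\Gamma_z\le C\Gamma_z$ and $J(\Gamma_z\Gamma_{z'})\le C\Gamma_z\Gamma_{z'}$. Hence the potentials $U_i=\int_D\Gamma_z\psi_i(z)\,\mathrm dz$ satisfy

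$$JU_i\le CU_i,\qquad J(U_iU_j)\le CU_iU_j.\tag{11}$$

Fix $y_*\in I$ and set $K(x,y)=e^{y_*}+\int_{y_*}^yk(x,t)\,\mathrm dt$. Regard $\tilde\beta=\beta+\nabla_xK$ and $\tilde g=g-K$ as functions of $x$ and $v=K(x,y)$. Their first two $v$-derivatives are bounded by $C\varepsilon$. For a solution operator $S$, the function $v=K(x,S(u))$ satisfies

$$v(x)=\int_DG(x,z)\,(f-\tilde g)+\nabla_zG(x,z)\cdot\tilde\beta\;\mathrm dz,$$

where $f$ is the right-hand side of (N). Its derivatives with respect to the controls therefore solve

$$v_i=G\psi_i+Tv_i,\qquad v_{ij}=Tv_{ij}+T'(v_iv_j),$$

with linear operators satisfying $|Tw|,|T'w|\le C\varepsilon J|w|$ by (7). All constants depend only on $D$ and $I$.

For small $\varepsilon$, the Neumann series of $T$ converges on $L^\infty(D)$. Estimating it termwise by (11) gives $|v_i-G\psi_i|\le C\varepsilon U_i$, so $C^{-1}U_i\le v_i\le CU_i$ by (7). In the same way, $|v_{ij}|\le C\varepsilon v_iv_j$. Since $k_y/k^2$ is bounded below by a positive constant, we conclude that

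$$k\,\partial_{u_i}\partial_{u_j}S=v_{ij}-\frac{k_y}{k^2}\,v_iv_j\le0$$

for small $\varepsilon$. Thus (N) is submodular.

For the last assertion, take $k=g=e^y$ and $\beta=(\delta e^{2y},0,\dots,0)$ with small $\delta\ne0$. In terms of $v=e^y$, the equation reads

$$-\Delta v+2\delta\,v\,\partial_1v+v=f.$$

This is a representation (2) with $b_v\ne0$. By Theorem 1, the operator has no Kirchhoff representation satisfying (1). □

## 9 Conclusions and Future Directions

For smooth Dirichlet problems in dimension at least two, the class of [2] can be enlarged only by a convex change of the unknown and by a source term $h(x,v,f)$ satisfying (1). For every other equation, there are data for which submodularity fails. Replacing $F[y]$ by $-F[-y]$ and $u$ by $\mathbf 1-u$ gives the corresponding classification for supermodularity, with all inequalities in (1) reversed.

Several cases remain open. Our proofs use smooth coefficients, whereas the sufficient conditions in [2,11] allow much rougher data. We also use $d\ge2$ in an essential way. Finally, Theorem 2(b) shows that insulated bodies in two and three dimensions admit further submodular equations, but it does not describe all of them. In particular, we do not know whether the anisotropy of their conductivity may vary with the temperature.
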